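# ScaledGD for Indefinite and Rectangular Matrix Factorization: Residual Monotonicity and the Exact Step-Size Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Scaled gradient descent (ScaledGD) finds a best rank-$k$ approximation of a positive semidefinite matrix for every step size $\eta\in(0,1)$. Negative eigenvalues, which arise from symmetric noise and from the dilation of a rectangular matrix, change the picture. The iteration then has periodic orbits at every step size, and the known rank-$k$ guarantee needs steps far below the local stability limit. We show that this limit is also the threshold for global convergence. For a target with $k$th eigenvalue $\lambda_k>0$ and least eigenvalue $-L\le0$, and for any damping $\rho\ge0$, the condition on $\eta\in(0,1)$ is $\eta(\lambda_k+L)<2(\lambda_k+\rho)$. Under it, ScaledGD converges almost surely to a global minimizer from a randomized initialization that needs no eigengap. Almost every initialization works if $k=1$ or $\rho>\eta L/2$. Given an eigengap, arbitrarily small random perturbations bring every initialization to the minimizers, up to the size of the perturbations. Above the threshold, almost no trajectory converges. The proof rests on a monotonicity law: each positive eigenvalue of a shifted, rescaled residual is nonincreasing along every trajectory, even a chaotic one.

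## 1 Introduction

ScaledGD (Tong et al., 2021) preconditions the gradient of a factorized objective with an inverse Gram matrix. A damping term is often added to keep that inverse bounded (Zhang et al., 2021; Xu et al., 2023). For symmetric $M\in\mathbb R^{n\times n}$ and $f(X)=\frac14\|M-XX^\top\|_F^2$ on $\mathbb R^{n\times k}$, the method is

$$X_{t+1}=T(X_t),\qquad T(X):=X-\eta\nabla f(X)(X^\top X+\rho I)^{-1}.\tag{1}$$

Anonymous (2027) proved that, for $M\succeq0$ and $\rho=0$, every $\eta\in(0,1)$ gives almost-sure convergence from a random range initialization. Rectangular matrices are handled there through their symmetric dilation, which is indefinite. That paper computes the local stability limit for the dilation but proves global convergence only for much smaller steps. In its rectangular experiment, the limit is $1/2$ and the guarantee ends near $2\cdot10^{-4}$. This leaves a question:

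> *Can anything other than local instability prevent ScaledGD from reaching a best rank-$k$ approximation?*

There are natural candidates. If $Mu=-Lu$ with $\|u\|=1$, $L>0$ and $\rho=0$, then $T$ acts on the line through $u$ by $b\mapsto(1-\eta)b-\eta L/b$. This map has a two-cycle and no fixed point. At $\eta=1/2$ it is Newton's method for $b^2+L=0$, a standard example of chaos. The same behavior embeds in higher rank. Thus no function decreases strictly away from the critical points, however small the step.

We use a function that ignores the oscillating part of the dynamics. The two-cycle competes for a column of $X$ as though it were an eigenvalue

$$\tau:=\frac{\eta L-2\rho}{2-\eta}.\tag{2}$$

An exact congruence shows that the spectrum of a rescaled residual can only move down at positive levels above $\tau$. Local stability requires $\tau<\lambda_k$, which is exactly when this control covers the leading $k$ eigenvalues.

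**Contributions.**

- *(i) Residual monotonicity.* Theorem 4.3 holds for every symmetric target, rank, initialization, damping and $\eta\in(0,1)$.
- *(ii) The exact threshold.* Theorem 3.1 gives convergence below the threshold and nonconvergence above it. Theorem 3.2 allows every initialization, at the price of arbitrarily small perturbations.
- *(iii) Rectangular and rank-one problems.* The undamped rectangular threshold is $2/(1+\sigma_1/\sigma_k)$ (§6). In rank one we determine the basin of attraction exactly (§7).

When $k\ge2$ and $0\le\tau<\lambda_k$, we do not prove that almost every unperturbed trajectory converges. In that regime we use either the initialization of §3 or perturbations.

## 2 Related work

Table 1 lists the closest results.

**Table 1:** Guarantees for undamped ScaledGD. Here $\eta_\star=\min\{1,2\lambda_k/(\lambda_k+L)\}$.

| Work | Target | Initialization | Step size |
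|---|---|---|---|
| Jedra & Shah (2025) | PSD, $k=1$ | Gaussian range | $\eta=1/2$ |
| Anonymous (2027), Thm. 3.1 | PSD | Random range | $\eta<1$ |
| Anonymous (2027), Thm. 6.1 | Dilation of rank-$r$ $B$ | Random range | Below $\sigma_r/(24k^{3/2}\lVert B\rVert_F^2)$ |
| Theorem 3.1 | Symmetric | Randomized, gap-free | $\eta<\eta_\star$ (sharp) |
| Theorem 3.2 | Symmetric, with eigengap | Any, with perturbations | $\eta<\eta_\star$ |

**Underparameterized ScaledGD.** Jedra & Shah (2025) analyze rank one and propose the dilation. Li et al. (2025) study a weak optimality condition. Anonymous (2027) uses a hidden log-determinant objective, determinant ascent and a matrix Heron recursion. That objective also appears in subspace tracking (Miao & Hua, 1998), and determinant ascent relies on positive eigenvalues. From Anonymous (2027) we take the local stability calculation and the method of verifying saddle avoidance. The last step of Proposition 5.1 is a damped form of its Heron recursion.

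**Recovery and damping.** Tong et al. (2021), Zhang et al. (2021) and Xu et al. (2023) recover representable targets from spectral or small initialization. Their step-size and damping conditions are sufficient ones.

**Large steps for ordinary GD.** Liang & Montúfar (2025) find the critical step size for scalar factorization, and for matrices under decoupling initializations. Moon (2026) treats rank-one problems with nested quadratic certificates and a limit-set argument. Our continuation argument is similar in spirit, but its certificates are matrix-valued and apply at every rank.

**General tools.** We use inertia additivity (Haynsworth, 1968), the descent theorem of Attouch et al. (2013), and the avoidance criterion of Cheridito et al. (2024). The resolvent identity below resembles the Christoffel transformation of orthogonal polynomials. Using small noise to select attractors and leave unstable sets goes back at least to Ruelle (1981) and Pemantle (1990).

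## 3 Setting and Main Results

→ **Problem and Threshold.** Let $M$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and orthonormal eigenvectors $u_i$. Let $1\le k\le n$, and put $\lambda_{n+1}=-\infty$. Write $a^\pm=\max\{\pm a,0\}$ and $L=\lambda_n^-$. The set $\mathcal X_\star$ of global minimizers of $f$ consists of the factors of $M_k=\sum_{i\le k}\lambda_i^+u_iu_i^\top$, over all choices of eigenbasis.

Throughout, $0<\eta<1$, $\alpha=1-\eta$ and $\rho\ge0$. The domain of $T$ is $\mathcal U=\{X:X^\top X+\rho I\succ0\}$. With $\tau$ as in (2),

$$g>\tau\iff\eta(g+L)<2(g+\rho).\tag{3}$$

Call $\mu$ a *level* if $\mu>\tau^+$ and $\mu$ is not an eigenvalue of $M$. Define

$$c_\mu:=\frac{\alpha\mu}{\mu+\rho},\qquad\mathcal D_\mu:=\{X:X^\top(M-\mu I)^{-1}X\succ c_\mu I\}.$$

→ **Convergence of the Exact Iteration.**

**Theorem 3.1 (Exact threshold).** *Consider iteration (1).*

*(i) If $\tau<0$, every trajectory converges to a critical point of $f$. For almost every $X_0$, the limit is a global minimizer.*

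*(ii) If $\tau^+<\lambda_k$, let $\mu<\lambda_k$ be any level. Every trajectory from $\mathcal D_\mu$ is well defined and converges to a critical point. The limit is a global minimizer for almost every $X_0\in\mathcal D_\mu$, and for every such $X_0$ if $\mu>\lambda_{k+1}$.*

*(iii) If $\tau>\lambda_k^+$, the initial points whose trajectories converge in $\mathcal U$ form a Lebesgue-null set.*

*If $\lambda_k>\max\{\lambda_{k+1},\tau,0\}$, convergence to a global minimizer is linear.*

The regions $\mathcal D_\mu$ are open and unbounded, and they can be sampled without an eigengap. Fix $b>L$ and a standard Gaussian $\Gamma\in\mathbb R^{n\times k}$, and set

$$Q=(M+bI)^q\Gamma,\qquad X_0=j(M-\mu I)Q.\tag{4}$$

Here $q\ge0$ is the first integer with $Q^\top(M-\mu I)Q\succ0$, and $j$ is the first positive integer with $j^2Q^\top(M-\mu I)Q\succeq I$. Then $X_0$ has a density and lies in $\mathcal D_\mu$. With high probability $q=O(\delta^{-1}\log(n/\delta))$, where $\delta=(\lambda_k-\mu)/(\lambda_k+b)$; see §B.3.

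→ **Arbitrary Initialization.** Let $\Xi_t$ be independent and uniform on the unit Frobenius ball, and consider

$$X_{t+1}=T(X_t)+\varepsilon_t\Xi_t.\tag{5}$$

**Theorem 3.2 (Convergence from every initial point).** *Assume $\lambda_k>\max\{\lambda_{k+1},\tau,0\}$, and let $X_0\in\mathcal U$ be arbitrary.*

*(i) Let $\rho>0$. Suppose $\varepsilon_t>0$, $\sum_t\varepsilon_t<\infty$ and $\varepsilon_{t+1}/\varepsilon_t\to1$. Almost surely, $X_t$ converges to a global minimizer and $\|X_tX_t^\top-M_k\|_F=O(\varepsilon_t)$.*

*(ii) Let $\rho=0$. There are $\bar\varepsilon,C>0$, depending only on $M,k,\eta$, such that for every constant $\varepsilon_t=\varepsilon\in(0,\bar\varepsilon]$, almost surely*

$$\limsup_{t\to\infty}\|X_tX_t^\top-M_k\|_F\le C\varepsilon.$$

For example, (i) allows $\varepsilon_t=\varepsilon(t+1)^{-p}$ with any $\varepsilon>0$ and $p>1$. Below the threshold, therefore, no cycle or chaotic set can trap the iterates against arbitrarily small errors.

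## 4 The monotone residual of ScaledGD

Fix a level $\mu$, and write $A=M-\mu I$ and $c=c_\mu$. Dividing $M,\rho,\mu$ by $\mu+\rho$ and $X$ by $\sqrt{\mu+\rho}$ preserves both the iteration and $c$. We therefore normalize $\mu+\rho=1$. By (3),

$$A+\tfrac2\eta I\succ0.\tag{6}$$

→ **An Exact Congruence.** Set

$$G=X^\top X,\quad J=(G+\rho I)^{-1},\quad\Phi=\eta J,\quad P_s=\alpha I+(1-s)\Phi.$$

These matrices commute, and $T(X)=XP_s+(A+sI)X\Phi$ for every real $s$.

**Lemma 4.1 (Congruence).** *For real $s,d$ and $S=\begin{bmatrix}I&X\Phi\\0&P_s\end{bmatrix}$,*

$$S^\top\begin{bmatrix}A+sI&X\\X^\top&dI\end{bmatrix}S=\begin{bmatrix}A+sI&T(X)\\T(X)^\top&dI+R_{s,d}\end{bmatrix},\tag{7}$$

*where $R_{s,d}=\Phi X^\top(A+sI)X\Phi+2G\Phi P_s+d(P_s^2-I)$.*

For one choice of $d$, the part of the remainder that depends only on $G$ is a perfect square.

**Lemma 4.2 (Resolvent recursion).** *Let $s\ge0$ with $A+sI$ invertible. Put $d_s=c/(1+\alpha s)$ and $K_s(X)=X^\top(A+sI)^{-1}X-d_sI$. Then $K_s(T(X))=P_sK_s(X)P_s+R_{s,d_s}$, and*

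$$\begin{aligned}R_{s,d_s}={}&s\left(\tfrac2\eta-s\right)\Phi K_s(X)\Phi+\gamma_s(I-J)^2\\&+\Phi X^\top A\left(A+\tfrac2\eta I\right)(A+sI)^{-1}X\Phi,\end{aligned}\tag{8}$$

*where $\gamma_s=\eta\big(2\alpha\rho+d_s(\eta+2\alpha s)\big)>0$. Moreover, $R_{0,c}\succ0$ on $\mathcal U$.*

→ **Spectral Monotonicity.** Define the residual and its potential by

$$E(X):=M-\mu I-XX^\top/c,\qquad V(X):=\sum_i\lambda_i(E(X))^+.$$

Let $\Pi(X)$ be the spectral projector of $E(X)$ for $[0,\infty)$, and put $z(X)=\|\Pi(X)X\|_F$.

**Theorem 4.3 (Residual monotonicity).** *For every $X\in\mathcal U$ and every $i$,*

$$\lambda_i\big(E(T(X))\big)^+\le\lambda_i\big(E(X)\big)^+.$$

*There is also a continuous function $\beta:\mathcal U\to(0,\infty)$ such that*

$$V(T(X))+\beta(X)\,z(T(X))^2\le V(X).\tag{9}$$

For $\rho=0$, the theorem says that the eigenvalues of $M-X_tX_t^\top/(1-\eta)$ can never increase above the level $\eta L/(2-\eta)$. Appendix A proves the results of this section.

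## 5 Global convergence analysis

The proof first identifies limit sets and then excludes the nonoptimal ones. Descent of $f$ is used only near a limit set already known to be critical.

### 5.1 Global convergence to a critical point

**Proposition 5.1 (Limit sets).** *Let $\Omega\subset\mathcal U$ be compact, with $T(\Omega)=\Omega$ and $V$ constant on $\Omega$. Assume either*

*(a) $K_0\succeq0$ on $\Omega$; or*

*(b) $\tau<0$ and $M$ has no eigenvalue in $(0,\mu)$.*

*Then every $X\in\Omega$ is critical and satisfies $X^\top X\succ\tau I$. In case (a), $X^\top X\succ\mu I$.*

Theorem 4.3 alone does not control the negative eigenspaces. For those we increase $s$ in (8). On an invariant compact set, $K_s\succeq0$ improves to $K_s\succ0$, so positivity persists as $s$ grows. A surviving component below $\mu$ would give $K_s$ a negative pole, which is impossible. See §B.1.

### 5.2 Saddle avoidance and arbitrary initialization

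Nonminimizing critical points attract only a null set (Lemma A.3). Outside $\mathcal D_\mu$, a limit set may instead oscillate while missing a leading eigenvector. Such a set consists of strict saddles of $V$.

**Lemma 5.2 (Strict saddles of the potential).** *Let $\mu>\lambda_{k+1}$. If $z(X)=0$, then $E(X)$ is invertible, and near $X$ the function $V$ is smooth with $\|\nabla V\|_F=2z/c$. If also $V(X)>0$, then $\nabla^2V(X)$ has a negative eigenvalue.*

Combining this with (9) gives a guarantee on both sides of the threshold.

**Proposition 5.3 (What is learned at every step size).** *Let $\rho>0$, and let $\varepsilon_t$ be as in Theorem 3.2(i). For any symmetric $M$, any $\eta\in(0,1)$, any $X_0$ and any level $\mu>\lambda_{k+1}$, iteration (5) almost surely satisfies*

$$M\prec\mu I+X_tX_t^\top/c_\mu\quad\text{for all large }t.$$

So even above the threshold, the Rayleigh quotient of $M$ on $\operatorname{range}(X_t)^\perp$ is asymptotically at most $\max\{\lambda_{k+1},\tau,0\}$. Appendix C proves these statements and Theorem 3.2.

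## 6 Extension to asymmetric matrices

Let $B$ have singular values $\sigma_1\ge\dots\ge\sigma_r>0$, with $r\ge k$ and $\sigma_{r+1}=0$. Apply (1) to $M=\begin{bmatrix}0&B\\B^\top&0\end{bmatrix}$ with iterate $Z=(Y^\top,X^\top)^\top$. For $\rho=0$ this is the shared-inverse update of Anonymous (2027, §6). At a global minimizer, $2YX^\top$ is a best rank-$k$ approximation of $B$.

**Corollary 6.1 (Rectangular threshold).** *Put $\eta_B=2(\sigma_k+\rho)/(\sigma_k+\sigma_1)$.*

*(i) If $\eta<\eta_B$, initialization (4) gives almost-sure convergence to a global minimizer. If also $\sigma_k>\sigma_{k+1}$, Theorem 3.2 applies.*

*(ii) If $\eta>\eta_B$, almost no trajectory converges to a global minimizer.*

*(iii) Let $\rho=0$. Suppose $Z_0$ has a density on the matrices with columns in $\operatorname{range}(M)$, and $Z_0^\top M^\dagger Z_0\succeq I$. Then the iterates converge almost surely to a global minimizer for every $\eta<2/(1+\sigma_1/\sigma_r)$.*

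Part (iii) covers twice the initialization in Anonymous (2027, Eq. 27), by Lemma C.4 there, and it reaches the exact threshold when $k=r$. For that paper's example, with singular values $(6,2,1)$ and $k=2$, we have $\eta_B=1/2$. This agrees with the convergence reported there at $0.4$ and the failure at $0.51$.

## 7 Rank-one approximation: the exact basin

**Corollary 7.1.** *Let $k=1$ and $\lambda_1>\tau^+$. The unperturbed iteration converges to a global minimizer if and only if $x_0$ has a nonzero projection on the leading eigenspace.*

Earlier rank-one arguments assume $\lambda_1\ge L$, so that no coordinate grows relative to the leading one. Corollary 7.1 includes $L>\lambda_1$, where these ratios need not be monotone.

## 8 Conclusion

The number $\tau$ governs both local stability and residual monotonicity, and hence fixes the step-size threshold for indefinite and rectangular targets. Three questions remain open: the equality case $\tau=\lambda_k^+$, explicit entrance times, and whether the perturbations in Theorem 3.2 can be replaced by an arbitrary absolutely continuous initialization.

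## References

Anonymous. ScaledGD for underparameterized matrix factorization: Global convergence and step-size universality. Submitted to ICLR, 2027.

H. Attouch, J. Bolte, and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. *Math. Program.*, 137:91–129, 2013.

P. Cheridito, A. Jentzen, and F. Rossmannek. Gradient descent provably escapes saddle points in the training of shallow ReLU networks. *J. Optim. Theory Appl.*, 203:2617–2648, 2024.

E. V. Haynsworth. Determination of the inertia of a partitioned Hermitian matrix. *Linear Algebra Appl.*, 1:73–81, 1968.

Y. Jedra and D. Shah. $k$-SVD with gradient descent. arXiv:2502.00320, 2025.

B. Li, L. Zhang, A. Mokhtari, and N. He. On the crucial role of initialization for matrix factorization. *ICLR*, 2025.

S. Liang and G. Montúfar. Gradient descent with large step sizes: Chaos and fractal convergence region. arXiv:2509.25351, 2025.

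Y. Miao and Y. Hua. Fast subspace tracking and neural network learning by a novel information criterion. *IEEE Trans. Signal Process.*, 46(7), 1998.

J. Moon. State-dependent Lyapunov analysis of rank-1 matrix factorization. arXiv:2604.26993, 2026.

R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.*, 18:698–712, 1990.

D. Ruelle. Small random perturbations of dynamical systems and the definition of attractors. *Comm. Math. Phys.*, 82:137–151, 1981.

T. Tong, C. Ma, and Y. Chi. Accelerating ill-conditioned low-rank matrix estimation via scaled gradient descent. *JMLR*, 22(150):1–63, 2021.

X. Xu, Y. Shen, Y. Chi, and C. Ma. The power of preconditioning in overparameterized low-rank matrix sensing. *ICML*, 2023.

J. Zhang, S. Fattahi, and R. Y. Zhang. Preconditioned gradient descent for over-parameterized nonconvex matrix factorization. *NeurIPS*, 2021.

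## A Shared identities and geometry

We write $n_+$ and $n_-$ for the numbers of positive and negative eigenvalues. We often use

$$T(X)=\alpha X+\eta(M+\rho I)XJ.\tag{10}$$

### A.1 Proofs of Lemmas 4.1 and 4.2

**Step 1: congruence.** Block multiplication and $T(X)=XP_s+(A+sI)X\Phi$ give (7). Substituting the same expression into $T(X)^\top(A+sI)^{-1}T(X)$ gives the recursion for $K_s$.

**Step 2: the remainder.** Apply the scalar identity

$$a+s=\frac{a(a+2/\eta)}{a+s}+2\left(s-\frac1\eta\right)+\frac{s(2/\eta-s)}{a+s}$$

to $A$ in the definition of $R_{s,d_s}$, and use $X^\top(A+sI)^{-1}X=K_s+d_sI$. This produces the first and third terms of (8), together with

$$d_s\big[P_s^2-I+\eta s(2-\eta s)J^2\big]+2\eta GJ\big[P_s+(\eta s-1)J\big].$$

The first bracket equals $-\eta(I-J)[(1+\alpha)I+(\eta+2\alpha s)J]$, and the second equals $\alpha(I-J)$. Since $GJ=I-\rho J$, the sum is

$$\eta(I-J)\big[2\alpha(I-\rho J)-d_s(1+\alpha)I-d_s(\eta+2\alpha s)J\big].$$

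This last bracket is affine in $J$. It vanishes at $J=I$ because $d_s(1+\alpha s)=c=\alpha(1-\rho)$. Hence the sum is $\gamma_s(I-J)^2$.

**Step 3: strict positivity.** By (6) and (8), $R_{0,c}\succeq a\,G\Phi^2+\gamma_0(I-J)^2$ for some $a>0$. Both terms are nonnegative functions of $G$. The first vanishes only at the eigenvalue $0$, and the second only at the eigenvalue $\mu>0$. ∎

### A.2 Proof of Theorem 4.3

**Step 1: inertia.** Put $X_+=T(X)$ and $\epsilon=\lambda_{\min}(R_{0,c})>0$. For $s\le0$ we have $P_s\succ0$ and $\partial_sR_{s,c}=-G\Phi^2-2cP_s\Phi\preceq0$. Thus $R_{s,c}\succeq\epsilon I$, and (7) gives

$$\begin{bmatrix}A+sI&X_+\\X_+^\top&(c+\epsilon)I\end{bmatrix}\preceq S^\top\begin{bmatrix}A+sI&X\\X^\top&cI\end{bmatrix}S.$$

Compare positive inertias through the Schur complements of the lower-right blocks. With $\beta=1/c-1/(c+\epsilon)$,

$$n_+\big(E(X_+)+\beta X_+X_+^\top+sI\big)\le n_+\big(E(X)+sI\big)\qquad(s\le0).$$

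Therefore $\lambda_i(E(X_+)+\beta X_+X_+^\top)^+\le\lambda_i(E(X))^+$ for every $i$. This implies the first claim.

**Step 2: sufficient decrease.** Sum over $i$. For symmetric $H$ and any orthogonal projector $\Pi$, we have $\sum_i\lambda_i(H)^+\ge\operatorname{tr}(\Pi H)$. Taking $\Pi=\Pi(X_+)$ proves (9). ∎

### A.3 Critical points and local convergence geometry

Let $D\succ0$ equal $M+\rho I$ on the positive eigenspaces of $M$, and the identity on their orthogonal complement. The *$D$-metric* is the inner product $\operatorname{tr}(\Delta^\top D^{-1}\Delta')$.

**Lemma A.1.** *Let $X\in\mathcal U$ be critical, $\mathcal V=\operatorname{range}(X)$ and $g=\lambda_{\min}(G)$.*

*(a) $\mathcal V$ is $M$-invariant and $g\le\lambda_k^+$. If $X\notin\mathcal X_\star$, then $M$ has an eigenvalue greater than $g$ on $\mathcal V^\perp$.*

*(b) Each eigenvalue $\lambda$ of $M$ on $\mathcal V^\perp$ gives an eigenvalue $1+\eta(\lambda-g)/(g+\rho)$ of $T'(X)$.*

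*(c) $T'(X)$ is self-adjoint in the $D$-metric.*

*(d) If $g>\tau$, then $\nabla^2f(X)[\Delta,\Delta]<2\operatorname{tr}(\Delta\Phi^{-1}\Delta^\top)$ for all $\Delta\ne0$.*

*Proof.* Criticality means $MX=XG$, so $\mathcal V$ is invariant and $M=XX^\top$ on it. The nonzero eigenvalues of $G$ are those of $M$ on $\mathcal V$. If no omitted eigenvalue exceeds $g$, these are the positive ones among the leading $k$ eigenvalues, and $X$ is optimal. This proves (a).

Split $\Delta=\Delta_1+\Delta_2$ with columns in $\mathcal V$ and $\mathcal V^\perp$. By (10), $T'(X)$ preserves this splitting. On the second part it is $\Delta_2\mapsto\alpha\Delta_2+\eta(M+\rho I)\Delta_2J$, which gives (b). On the first part it is $\alpha I+\eta D\nabla^2\psi(X)$, where $\psi=\frac12\log\det(G+\rho I)$. Both are self-adjoint in the $D$-metric, which gives (c).

Finally,

$$\nabla^2f(X)[\Delta,\Delta]=\tfrac12\|\Delta_1X^\top+X\Delta_1^\top\|_F^2+\operatorname{tr}(\Delta_2G\Delta_2^\top)-\operatorname{tr}(\Delta_2^\top M\Delta_2).\tag{11}$$

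This is at most $2\operatorname{tr}(\Delta_1G\Delta_1^\top)+\operatorname{tr}(\Delta_2(G+LI)\Delta_2^\top)$. Now (d) follows from $\eta<1$ and (3). ∎

**Lemma A.2 (Local contraction).** *Assume $\lambda_k>\max\{\lambda_{k+1},\tau,0\}$, and let $\operatorname{dist}(X)$ be the $D$-distance to $\mathcal X_\star$. There are $r_0>0$ and $\omega<1$ such that $\operatorname{dist}(T(X))\le\omega\operatorname{dist}(X)$ whenever $\operatorname{dist}(X)<r_0$.*

*Proof.* The set $\mathcal X_\star$ is a single compact orbit of $O(k)$. By (11) and the eigengap, the Hessian there is positive semidefinite, and its kernel is the tangent space. Since $T'(X)[\Delta]=\Delta-\nabla^2f(X)[\Delta]\Phi$, Lemma A.1(d) places all other eigenvalues of $T'(X)$ in $(-1,1)$. By part (c), $T'(X)$ is a strict contraction on the $D$-normal space. Taylor expansion at a nearest minimizer finishes the proof. ∎

**Lemma A.3 (Avoidance).** *Let $\mathcal S$ be the set of critical points in $\mathcal U$ at which $T'$ has an eigenvalue of modulus greater than one. The initial points whose trajectories converge to a point of $\mathcal S$ form a null set.*

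*Proof.* Cheridito et al. (2024, Proposition 2.5) give this conclusion for a map of Euclidean space and a set $\mathcal S$ of its fixed points under three conditions. The map has a locally Lipschitz derivative on an open set of full measure containing $\mathcal S$. The derivative is invertible on an open subset of full measure. At each point of $\mathcal S$ it is symmetric and has an eigenvalue of modulus greater than one.

Extend $T$ by zero outside $\mathcal U$ and use the coordinates $D^{-1/2}X$. The map is rational on $\mathcal U$. For full-rank $X$, (10) gives $T'(aX)\to\alpha I$ as $a\to\infty$, so $\det T'$ is a nonzero rational function. Symmetry is Lemma A.1(c). ∎

## B Proofs :: The exact iteration

### B.1 Proof of Proposition 5.1

Each point of $\Omega$ has a preimage in $\Omega$, so (9) gives $z=0$ on $\Omega$. Let $\mathcal P$ be the sum of the positive eigenspaces of $A$.

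**Step 1: every $X\in\Omega$ has range in $\mathcal P$.**

*Case (a).* Here every $X\in\Omega$ has full column rank. Discard the eigenspaces of $A$ that are orthogonal to the ranges of all $X\in\Omega$. Suppose a negative eigenvalue remains, and let $-s_*$ be the largest one. By (6), $s_*<2/\eta$.

For $0\le s<s_*$, each remaining eigenvalue $a$ satisfies $a>0$ or $-2/\eta<a<-s$. In both cases $a(a+2/\eta)/(a+s)>0$. Lemma 4.2 therefore gives

$$K_s(X)\succeq0\ \Longrightarrow\ K_s(T(X))\succ0\qquad(X\in\Omega).$$

Consider the continuous function $m(s)=\min_{X\in\Omega}\lambda_{\min}(K_s(X))$ on $[0,s_*)$. Since $T(\Omega)=\Omega$, the implication shows that $m$ never vanishes. As $m(0)\ge0$, it is positive throughout. But some $X\in\Omega$ has a nonzero component $F$ in the eigenspace of $-s_*$, and then

$$K_s(X)=-\frac{F^\top F}{s_*-s}+O(1)\qquad(s\uparrow s_*).$$

This is a contradiction.

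*Case (b).* Let $Mu=\lambda u$ with $\|u\|=1$ and $\lambda\le0$. The row $x=u^\top X$ is updated to $x(I-H)$, where $H=(G-\lambda I)\Phi$. Since $\tau<0$, (3) gives $0\preceq H\prec2I$. So $\|x\|$ decreases strictly unless $xH=0$. That equality forces $xG=0$, and then $x=0$ because $xGx^\top\ge\|x\|^4$. Considering a preimage of a maximizer of $\|x\|$ on $\Omega$ shows that $x=0$ throughout $\Omega$.

**Step 2: the range is invariant.** Fix $X\in\Omega$. Let $\mathcal V\subseteq\mathcal P$ be the smallest $M$-invariant subspace containing its range. It is also invariant under $E=E(X)$.

An eigenvector $v$ of $E$ with nonnegative eigenvalue satisfies $X^\top v=0$, because $z(X)=0$. It is then an eigenvector of $M$, and so is orthogonal to $\mathcal V$. Hence $E\prec0$ on $\mathcal V$, that is,

$$XX^\top\succ cA\succ0\quad\text{on }\mathcal V.$$

Thus $\operatorname{range}(X)=\mathcal V$. The nonzero singular values of $X$ are also bounded below uniformly on $\Omega$, so the rank is locally constant there.

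**Step 3: the scale is correct.** Restrict $X$ to an invertible map from its row space onto $\mathcal V$. The matrix $T(X)$ has range in $\mathcal V$ and vanishes on $\ker X$. On the row space, set $W=X^\top M^{-1}X$ and $H=G\Phi$, so that $0\prec H\prec I$. Since $X^\top MX=GW^{-1}G$, the next value of $W$ is

$$W_+=(I-H)W(I-H)+2H(I-H)+HW^{-1}H.$$

Let $w(X)=\max\{\|W\|_2,\|W^{-1}\|_2\}$, with $w(0)=1$. If $w(X)>1$, the identity $(I-H)^2+2H(I-H)+H^2=I$ gives $w(X)^{-1}I\prec W_+\prec w(X)I$. Hence $w(T(X))<w(X)$. If $w(X)=1$, then $W_+=I$.

By Step 2, $w$ is continuous on $\Omega$. Since $T(\Omega)=\Omega$, its maximum must be $1$. Thus $W=I$ and $XX^\top=M$ on $\mathcal V$, so $X$ is critical. Its nonzero Gram eigenvalues exceed $\mu$. A zero Gram eigenvalue can occur only in case (b), where $\tau<0$. ∎

### B.2 Proof of Theorem 3.1

**Step 1: compactness.** In (i) we have $\rho>0$, so $\|XJ\|_2\le1/(2\sqrt\rho)$. Choose a level below all positive eigenvalues of $M$.

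In (ii), Lemma 4.2 shows that $\mathcal D_\mu=\{K_0\succ0\}$ is forward invariant. On this set $G\succeq c\|A^{-1}\|_2^{-1}I$, so $XJ$ is again bounded.

In both cases (10) gives $\|X_{t+1}\|_2\le\alpha\|X_t\|_2+C$. The set $\Omega$ of accumulation points is therefore compact in $\mathcal U$, and $T(\Omega)=\Omega$. By Theorem 4.3, $V$ is constant on it. Proposition 5.1 applies.

**Step 2: a single limit.** All points of $\Omega$ are fixed, so $\Delta_t=X_{t+1}-X_t\to0$. Moreover,

$$\langle\nabla f(X_t),\Delta_t\rangle=-\operatorname{tr}(\Delta_t\Phi_t^{-1}\Delta_t^\top).$$

Lemma A.1(d), compactness and Taylor's formula give constants $a_1,a_2>0$ such that, for all large $t$,

$$f(X_{t+1})+a_1\|\Delta_t\|_F^2\le f(X_t),\qquad\|\nabla f(X_{t+1})\|_F\le a_2\|\Delta_t\|_F.$$

For polynomial $f$, a bounded sequence with these two properties converges to a critical point (Attouch et al., 2013, Theorem 2.9).

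**Step 3: optimality and rate.** By Lemma A.1(a,b), a nonminimizing critical point has a multiplier greater than one. Lemma A.3 excludes such limits for almost every $X_0$. In (ii), the limit selects $k$ eigenvalues above $\mu$, so it is always optimal when $\mu>\lambda_{k+1}$.

Near $\mathcal X_\star$ we have $\|T(X)-X\|_F\le C\operatorname{dist}(X)$. Lemma A.2 and summation of the steps then give linear convergence.

**Step 4: the converse.** If $\tau>\lambda_k^+$, then $L>0$. At any critical point in $\mathcal U$, the vector $u_n$ is orthogonal to the range and $g\le\lambda_k^+<\tau$. By (3), the multiplier $1-\eta(g+L)/(g+\rho)$ is below $-1$. Every limit in $\mathcal U$ is critical, so Lemma A.3 proves (iii). ∎

### B.3 Initialization and proofs of the corollaries

For (4), write $U_k=[u_1,\dots,u_k]$. Expanding in the eigenbasis gives

$$\lambda_{\min}\big(Q^\top(M-\mu I)Q\big)\ge(\lambda_k-\mu)(\lambda_k+b)^{2q}\sigma_{\min}(U_k^\top\Gamma)^2-(\mu+b)^{2q+1}\|\Gamma\|_2^2.$$

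The ratio $\|\Gamma\|_2/\sigma_{\min}(U_k^\top\Gamma)$ is almost surely finite, and is polynomial in $n$ with high probability. This proves termination and the bound on $q$. By construction $X_0^\top(M-\mu I)^{-1}X_0\succeq I\succ c_\mu I$. Finally, $X_0$ is the image of $\Gamma$ under one of countably many invertible linear maps, so it has a density.

*Corollary 6.1.* The dilation has $L=\sigma_1$ and $\lambda_k=\sigma_k$. Parts (i) and (ii) follow from (3) and Theorems 3.1 and 3.2. For (iii), restrict to $\operatorname{range}(M)$ and choose $\mu\in(\tau,\sigma_r)$. On that space $(M-\mu I)^{-1}\succeq M^{-1}$, so $Z_0\in\mathcal D_\mu$. ∎

*Corollary 7.1.* A zero leading projection stays zero. Otherwise $x_0^\top(M-\mu I)^{-1}x_0\to+\infty$ as $\mu\uparrow\lambda_1$. Choose a level above all eigenvalues smaller than $\lambda_1$, with $x_0\in\mathcal D_\mu$. By §B.2, the trajectory converges to a critical point with squared norm above $\mu$, which is a minimizer. ∎

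## C Proofs :: Arbitrary initialization

The two Schur complements of $\begin{bmatrix}A&X\\X^\top&cI\end{bmatrix}$ give $n_-(E(X))=n_-(A)+n_+(K_0(X))$. Hence

$$E(X)\prec0\iff n_+(K_0(X))\ge n_+(A).\tag{12}$$

In particular, $\mathcal D_\mu=\{E\prec0\}$ when $\lambda_{k+1}<\mu<\lambda_k$.

### C.1 Proof of Lemma 5.2

**Step 1: smoothness.** Let $\mathcal Q=\operatorname{range}\Pi(X)$. Since $z(X)=0$, this space is orthogonal to the range of $X$, and $E=E(X)$ equals $A$ on it. As $A$ is invertible, so is $E$. Thus $\Pi$ and $V$ are smooth nearby, with $\nabla V(Y)=-2\Pi(Y)Y/c$.

**Step 2: a redundant column.** Suppose $V(X)>0$, so that $\mathcal Q\ne\{0\}$. On $\mathcal Q^\perp$ we have $E\prec0$, and $A$ has $p\le k-1$ positive eigenvalues. The inertia identity on this space gives $n_+(K_0(X))=p$.

Choose a unit $w\in\mathbb R^k$ orthogonal to the positive eigenspaces of $K_0(X)$. Put $y=Xw$ and $X'=X(I-ww^\top)$. The quadratic forms $K_0(X')$ and $K_0(X)$ agree on $w^\perp$. By (12),

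$$E(X')=E+yy^\top/c\prec0\quad\text{on }\mathcal Q^\perp.\tag{13}$$

**Step 3: negative curvature.** Take a unit $v\in\mathcal Q$ with $Av=av$ and $a>0$. Then

$$E(X+hvw^\top)=E-\frac hc(vy^\top+yv^\top)-\frac{h^2}{c}vv^\top.$$

The perturbation acts only on $\mathcal Q^\perp\oplus\mathbb Rv$, where $a$ is the sole positive eigenvalue. Second-order perturbation theory gives

$$V(X+hvw^\top)=V(X)-\frac{h^2}{c}\Big(1-\frac1c\,y^\top(aI-E)^{-1}y\Big)+O(h^3),$$

with the inverse taken on $\mathcal Q^\perp$. By (13), $aI-E\succ yy^\top/c$ there. The expression in parentheses is therefore positive. ∎

### C.2 Proofs of Proposition 5.3 and Theorem 3.2(i)

**Step 1: the limit set.** Since $\rho>0$, the trajectory is bounded as in §B.2. The perturbations vanish, so its limit set satisfies $T(\Omega)=\Omega$. The function $V$ is locally Lipschitz, and (9) gives $V(X_{t+1})\le V(X_t)+C\varepsilon_t$. Hence $V(X_t)$ converges to some $V_\infty$, and $z=0$ on $\Omega$.

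If $V_\infty=0$, then $E\prec0$ on $\Omega$, which is the conclusion of the proposition. Otherwise $\Omega$ lies in one of the compact sets

$$\mathcal Z_j=\{X:z(X)=0,\ V(X)>0,\ \|X\|_F\le j,\ \|E(X)^{-1}\|_2\le j\},\qquad j\in\mathbb N.$$

It suffices to show that the event $\{\Omega\subseteq\mathcal Z_j\}$ has probability zero for each $j$.

By Lemma 5.2, $\mathcal Z_j$ has a compact neighborhood $\mathcal N$ on which $E$ is invertible and $\lambda_{\min}(\nabla^2V)\le-\kappa<0$. Put $Y_t=T(X_t)$. On the event, $X_t$ and the segment $[Y_t,X_{t+1}]$ eventually lie in $\mathcal N$. The constants $C,\gamma,\kappa$ below are deterministic.

**Step 2: a quadratic error bound.** Let $X\in\mathcal N$ and $E(X)v=\nu v$, with $\nu>0$ and $\|v\|=1$. Then

$$\|(A-\nu I)v\|\le Cz(X),\qquad|v^\top Av-\nu|\le z(X)^2/c.$$

The first bound puts $v$ within $Cz(X)$ of one eigenspace of $A$. The second then puts $\nu$ within $Cz(X)^2$ of the corresponding eigenvalue. So $V(X)$ is within $Cz(X)^2$ of a fixed finite set, which contains $V_\infty$. For $q_t=V(X_t)-V_\infty$, it follows that $|q_t|\le Cz(X_t)^2$ for all large $t$.

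**Step 3: estimates forward and backward in time.** Put $e_t=\varepsilon_t^2\|\Xi_t\|_F^2$ and $\beta_0=\min_{\mathcal N}\beta$. Recall that $\|\nabla V\|_F=2z/c$ on $\mathcal N$. Inequality (9), Taylor's formula and Young's inequality give, for large $t$,

$$q_{t+1}\le q_t-\tfrac12\beta_0z(Y_t)^2+Ce_t,\qquad|q_{t+1}|\le C\big(z(Y_t)^2+e_t\big).$$

Thus $q_{t+1}+\gamma|q_{t+1}|\le q_t+Ce_t$ for some $\gamma\in(0,1)$. With $\theta=1/(1+\gamma)$,

$$q_{t+1}^+\le\theta q_t^++Ce_t,\qquad q_t^-\le\theta q_{t+1}^-+Ce_t.$$

Iterate the first inequality over the past and the second over the future, using $q_t\to0$. This yields

$$q_t-q_{t+1}\le q_t^++q_{t+1}^-\le C\sum_{s\ne t}\theta^{|s-t|}e_s+O(\theta^t),\tag{14}$$

where only the last term has a random constant. The perturbation at time $t$ does not appear in the sum.

**Step 4: an isolated perturbation contradicts (14).** Since $\varepsilon_{t+1}/\varepsilon_t\to1$, we have $\theta^t=o(\varepsilon_t^2)$, and $\varepsilon_s^2\le\theta^{-|s-t|/2}\varepsilon_t^2$ for large $s,t$. Hence there are a fixed integer $m$ and a fixed $\delta>0$ with the following property. If $t$ is large and

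$$\|\Xi_s\|_F\le\delta\quad\text{for }0<|s-t|\le m,\tag{15}$$

then the right side of (14) is at most $\kappa\varepsilon_t^2/8$.

Whenever $Y_t\in\mathcal N$, the conditions

$$\nabla^2V(Y_t)[\Xi_t,\Xi_t]\le-\kappa/2,\qquad\langle\nabla V(Y_t),\Xi_t\rangle\le0\tag{16}$$

hold with conditional probability bounded below by a positive constant. Indeed, the first holds on a fixed-size neighborhood of a least-curvature unit vector, and it is invariant under $\Xi_t\mapsto-\Xi_t$. Declare (16) satisfied when $Y_t\notin\mathcal N$.

Apply the conditional Borel–Cantelli lemma to disjoint blocks of length $2m+1$. Almost surely, (15) and (16) hold together for infinitely many $t$. On our event, (9) and (16) then give

$$q_t-q_{t+1}\ge\kappa\varepsilon_t^2/4-C\varepsilon_t^3,$$

which contradicts (14) for large $t$. This proves Proposition 5.3.

**Step 5: convergence.** Under the assumptions of Theorem 3.2(i), choose a level in $(\lambda_{k+1},\lambda_k)$. Almost surely $V_\infty=0$, so $K_0\succ0$ on $\Omega$ by (12). Proposition 5.1 gives $\Omega\subseteq\mathcal X_\star$. By Lemma A.2, eventually

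$$\operatorname{dist}(X_{t+1})\le\omega\operatorname{dist}(X_t)+C\varepsilon_t.\tag{17}$$

Hence $\operatorname{dist}(X_t)=O(\varepsilon_t)$. The increments are also $O(\varepsilon_t)$ and therefore summable. Both claims follow. ∎

### C.3 Proof of Theorem 3.2(ii)

Choose a level in $(\lambda_{k+1},\lambda_k)$. For small $\bar\varepsilon$, (17) shows that the iterates never leave $\mathcal T=\{\operatorname{dist}<r_0\}$ once inside, and then satisfy the claimed bound. We show that they enter $\mathcal T$ almost surely.

**Step 1: accessibility.** Call a point *reachable* if it ends a finite sequence in $\mathcal U$ that starts at $X_0$ and satisfies $\|X_{i+1}-T(X_i)\|_F<\varepsilon$.

Put $\ell=\varepsilon/(3\sqrt k)$. Obtain $[Y]$ from a thin SVD of $Y$ by raising the singular values below $\ell$ to $\ell$. Then $\|[Y]-Y\|_F\le\varepsilon/3$ and $E([Y])\preceq E(Y)$.

Choose $b_0\ge\|T(X_0)\|_2+\varepsilon$ with $\alpha b_0+\|M\|_2/\ell+\varepsilon\le b_0$. Let $\mathcal R$ consist of the reachable points whose singular values all lie in $[\ell,b_0]$. It contains $[T(X_0)]$, and its closure is compact in $\mathcal U$. Let $\bar X$ minimize $V$ on that closure, and put $\bar Y=T(\bar X)$.

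If $\|Y-\bar Y\|_F\le\varepsilon/3$, then (10) and continuity of $T$ give $[Y]\in\mathcal R$. Consequently,

$$V(Y)\ge V([Y])\ge V(\bar X)\ge V(\bar Y)+\beta(\bar X)z(\bar Y)^2.$$

So $z(\bar Y)=0$ and $\bar Y$ is a local minimizer of $V$. Lemma 5.2 forces $E(\bar Y)\prec0$. The reachable point $[\bar Y]$ thus lies in $\mathcal D_\mu$, and its exact trajectory enters $\mathcal T$ by Theorem 3.1(ii).

It follows that the probability of hitting $\mathcal T$ is positive from every point of $\mathcal U$. This probability is lower semicontinuous in the starting point, because $\mathcal T$ is open and $T$ is continuous. It therefore has a positive lower bound on each compact subset of $\mathcal U$.

**Step 2: recurrence.** If $\sigma_{\min}(Y+\varepsilon\Xi)\le a$, some column is within $\sqrt k\,a$ of the span of the others. Given the other columns, it lies in a slab of width $2\sqrt k\,a$. Fubini's theorem gives

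$$\mathbb P\big(\sigma_{\min}(Y+\varepsilon\Xi)\le a\big)\le C_\varepsilon a,$$

uniformly in $Y$. Thus the iterates have full rank almost surely, and $\sup_t\mathbb E\,\sigma_{\min}(X_t)^{-1/2}<\infty$. By (10),

$$\|X_{t+1}\|_2^{1/2}\le\sqrt\alpha\,\|X_t\|_2^{1/2}+\|M\|_2^{1/2}\sigma_{\min}(X_t)^{-1/2}+\sqrt\varepsilon,$$

so $\sup_t\mathbb E\|X_t\|_2^{1/2}<\infty$ as well.

For each $p>0$, Markov's inequality now gives a compact $\mathcal C\subset\mathcal U$ with $\mathbb P(X_t\in\mathcal C)\ge1-p$ for all $t$. By the reverse Fatou lemma, $\mathcal C$ is visited infinitely often with probability at least $1-p$.

**Step 3: conclusion.** At each such visit, the conditional probability of ever hitting $\mathcal T$ is bounded away from zero by Step 1. By Lévy's zero–one law, this conditional probability converges to the indicator of hitting $\mathcal T$. Hence $\mathcal T$ is hit with probability at least $1-p$. Letting $p\downarrow0$ completes the proof. ∎
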